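\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathcal{E}}

\begin{document}
\title{Recurrence times of regularized learning in zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal exponent of the Poincar\'e recurrence time is determined for follow-the-regularized-leader dynamics in zero-sum games with a fully mixed equilibrium. If the centered payoff matrix has rank $d\ge1$, then almost every trajectory returns $\e$-close to its starting point in time $O(\e^{-(2d-2)}\log^2(1/\e))$. In every such game there are strongly convex regularizers for which a set of trajectories of positive measure needs time $\e^{-(2d-2)+o(1)}$. For replicator dynamics, and for all other analytic regularizers, most trajectories near the equilibrium of almost every such $n\times n$ game return in time $\e^{-(n-2)+o(1)}$.
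\end{abstract}

\noindent\textbf{Introduction.}
When both players of a zero-sum game with a fully mixed equilibrium use follow-the-regularized-leader (FTRL) in continuous time, their strategies do not converge. Instead, almost every trajectory comes back arbitrarily close to where it started. This was proved for replicator dynamics, the continuous version of multiplicative weights, in \cite{PS} and for general regularizers in \cite{MPP}. It has since been extended to periodic, quantum and harmonic games (\cite{F}, \cite{JPS}, \cite{L}). These theorems do not say how long the players have to wait, although this decides whether the cycling can ever be observed. In the lowest dimensions the trajectories are periodic (see \cite{BoP}), but already for two players with three actions each, simulations show both quasiperiodic and chaotic motion \cite{SAF}. To our knowledge, the recurrence time has not been determined beyond the periodic case.

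We find its optimal exponent in every game. Let $d$ be the rank of the payoff matrix after its rows and columns are centered, so that $d=n-1$ for a generic $n\times n$ game. The dynamics is Hamiltonian with $d$ degrees of freedom (\cite{H}, \cite{BP}), and a volume argument bounds the time of return to an $\e$-neighborhood by $\e^{-(2d-2)}$, up to a logarithmic factor (Theorem \ref{upper}). This argument adapts the classical bounds on recurrence in terms of dimension (\cite{K}, \cite{Bo}, \cite{BS}, \cite{R}). Our main result is that the exponent $2d-2$ is attained in every game, by one pair of regularizers and one set of initial conditions of positive measure, neither of which depends on $\e$ (Theorem \ref{lower}). Linear dynamics give at most half of this exponent. We therefore use one degree of freedom as a clock, which drives each of the others through nested cycles of small rectangles, and we make the lengths of these cycles almost coprime.

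Note that the regularizers in this construction are strongly convex but not smooth. For analytic regularizers, such as the entropy, we show that the exponent is exactly $n-2$ for most initial conditions near the equilibrium of almost every $n\times n$ game (Theorem \ref{analytic}). Thus the recurrence time of replicator dynamics is also exponential in the number of actions.

\bigskip\noindent\textbf{Return times on invariant tori.}
This part contains the facts about quasiperiodic motion that will be applied to analytic regularizers. Throughout the paper, $c$ and $C$ denote positive constants that do not depend on $\e$ and may change from line to line, and $\T=\R/2\pi\Z$.

\begin{definition}
The return time of a curve, or of a sequence, $z(t)$, $t\geq0$, is
$$\tau(\e)=\inf\{t\geq1:\ \mathrm{dist}(z(t),z(0))\leq\e\}.$$
We say that $z$ has return exponent $\alpha$ if $\tau(\e)=\e^{-\alpha+o(1)}$ as $\e\to0$.
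\end{definition}

Bi-Lipschitz maps preserve the return exponent. The next lemma is classical. Its second statement goes back to \cite{Pe}, and the same radicals are used in \cite{Be} to make Kronecker's theorem explicit.

\begin{lemma}\label{linear}
Let $d\geq2$. For almost every $\omega\in\R^d$ the curve $t\omega\in\T^d$ has return exponent $d-1$. If $\omega$ is a positive multiple of $(1,2^{1/d},\dots,2^{(d-1)/d})$, then $c\e^{-(d-1)}\leq\tau(\e)\leq C\e^{-(d-1)}$ for small $\e$.
\end{lemma}
\begin{proof}
After division by $2\pi$ we work modulo $\Z^d$, and we may assume that $\omega_1>0$. Fix $t_0\geq1$ with $t_0\omega_1\in\Z$. Dirichlet's theorem, applied to $(t_0\omega_2,\dots,t_0\omega_d)$, gives an $\e$-return at a time $kt_0$ with $1\le k\leq C\e^{-(d-1)}$.

Conversely, let $t\geq1$ be the time of an $\e$-return and let $k_j$ be the integer nearest to $t\omega_j$. For small $\e$ we have $1\leq k_1\leq Ct$ and $\mathrm{dist}(k_1\beta,\Z^{d-1})\leq C\e$, where $\beta=(\omega_2,\dots,\omega_d)/\omega_1$. By the Borel--Cantelli lemma, for almost every $\beta$ and every $\delta>0$ we have $\mathrm{dist}(k\beta,\Z^{d-1})\geq ck^{-(1+\delta)/(d-1)}$ for all $k\geq1$. This proves the first statement.

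Now let $\omega_j=\omega_1\gamma^{j-1}$ with $\gamma=2^{1/d}$. The algebraic integer $\sum_jk_j\gamma^{d-j}=dt\omega_1\gamma^{d-1}+O(\e)$ is nonzero. Its other $d-1$ conjugates are obtained by replacing $\gamma$ in the sum with $\zeta\gamma$, where $\zeta^d=1\neq\zeta$. They are $O(\e)$ because $\sum_j\zeta^{d-j}=0$. Its norm is a nonzero integer, so $Ct\e^{d-1}\geq1$.
\end{proof}

We use the classical KAM theorem in the following form (see \cite{P}).

\begin{theorem}\label{kam}
Let $D\subset\R^N$ be a closed box and let $h$ be real analytic near $D$, with $\nabla h$ a diffeomorphism there. Let the functions $f_r$ be real analytic and bounded by $Cr$ on a fixed complex neighborhood of $D\times\T^N$. Then for small $r>0$ there are a set $\Omega\subset\R^N$ of vectors with rationally independent coordinates and a Lipschitz map $\Psi:\Omega\times\T^N\to\R^N\times\T^N$ such that

1. each $\Psi(\omega,\cdot)$ is an analytic embedding onto a Lagrangian torus, and its angular component is homotopic to the identity;

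2. the curves $\Psi(\omega,\vartheta+t\omega)$ are trajectories of the Hamiltonian $h+f_r$;

3. the image of $\Psi$ covers $D\times\T^N$ up to a set of measure $O(\sqrt r)$.
\end{theorem}

For an arbitrary regularizer the nondegeneracy of $h$ need not hold. We obtain it by the standard device of treating parameters as additional action variables.

\begin{corollary}\label{cor}
Let $d\ge2$ and let $H(p)=|p|^2/2+O(|p|^3)$ and $K(q)=|q|^2/2+O(|q|^3)$ be real analytic near $0\in\R^d$. For almost every $\sigma\in(0,\infty)^d$, the points whose trajectories under
\begin{equation}\label{sigma}
\dot q_j=\sigma_j\partial_jH(p),\qquad \dot p_j=-\sigma_j\partial_jK(q),\qquad j=1,\dots,d,
\end{equation}
have return exponent $d-1$ form a set of Lebesgue density one at the origin.
\end{corollary}
\begin{proof}
Substitute $(p_j,q_j)=r\sqrt{2\sigma_jI_j}\,(\cos\theta_j,\sin\theta_j)$. Then \eqref{sigma} becomes the Hamiltonian system in $(I,\theta)$ with Hamiltonian $r^{-2}(H+K)=\sigma\cdot I+O(r)$. Regard $\sigma$ as $d$ further actions, with conjugate angles $\psi\in\T^d$ on which the Hamiltonian does not depend. The gradient of $h(I,\sigma)=\sigma\cdot I$ is $(\sigma,I)$. Hence Theorem \ref{kam} applies with $N=2d$ and $D=[\delta,1/\delta]^{2d}$, for any fixed $\delta\in(0,1)$.

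Consider one of the tori and write $\Psi_\omega=\Psi(\omega,\cdot)$. The torus contains a dense trajectory, so the conserved vector $\sigma$ is constant on it. Being Lagrangian, the torus is then invariant under the Hamiltonian flows of the $\sigma_j$, that is, under the translations $R_\psi$ of the additional angles. The map $\Psi_\omega^{-1}R_\psi\Psi_\omega$ commutes with a linear flow whose orbits are dense, so it is a translation. Its translation vector is a continuous homomorphism $\T^d\to\T^{2d}$ homotopic to $\psi\mapsto(0,\psi)$, and is therefore equal to $(0,\psi)$. Thus $\Psi_\omega(\theta,\psi)=R_\psi\Psi_\omega(\theta,0)$. It follows that the $(I,\theta)$-components of $\Psi_\omega(\cdot,0)$ form an embedding of $\T^d$. This embedding takes the linear flow with frequencies $(\omega_1,\dots,\omega_d)$ to the flow \eqref{sigma}.

By Lemma \ref{linear}, the return exponent on this torus is $d-1$ unless $\omega$ belongs to a null set. Since $\Psi$ is Lipschitz, the exceptional tori fill a null set. Let $m_r(\sigma)$ be the measure of the points of $[\delta,1/\delta]^d\times\T^d$ that do not have return exponent $d-1$. We have shown that the integral of $m_r$ over $[\delta,1/\delta]^d$ is $O(\sqrt r)$. Summing over $r=2^{-k}$, we get $m_{2^{-k}}(\sigma)\to0$ for almost every $\sigma$ in this box. It remains to let $\delta\to0$ along a sequence and to note that density one can be checked along dyadic scales.
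\end{proof}

\noindent\textbf{The learning dynamics and an upper bound.}
Let $A\in\R^{n_1\times n_2}$ and let $\Delta_i\subset\R^{n_i}$ be the probability simplices. The first player chooses $x\in\Delta_1$ and receives $x^\top Ay$ from the second player, who chooses $y\in\Delta_2$. We always assume that there is an equilibrium $(x^*,y^*)$ with all coordinates positive. The vectors $Ay^*$ and $A^\top x^*$ then have constant coordinates.

A \textit{regularizer} is a continuous strongly convex function $h_i:\Delta_i\to\R$. Under FTRL the players keep vectors $u,v$ of cumulative payoffs, called scores, and play
$$x=\argmax_{x'\in\Delta_1}\{\langle u,x'\rangle-h_1(x')\},\qquad y=\argmax_{y'\in\Delta_2}\{\langle v,y'\rangle-h_2(y')\}.$$
Adding a constant to all scores of a player changes nothing. We therefore take $u\in V_1$ and $v\in V_2$, where $V_i\subset\R^{n_i}$ consists of the vectors with zero sum. If $\Pi_i$ is the orthogonal projection onto $V_i$, then the dynamics is
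$$\dot u=\Pi_1Ay,\qquad\dot v=-\Pi_2A^\top x.$$
Denote $B=\Pi_1A\Pi_2$ and $d=\mathrm{rank}\,B$. For $d=0$ nothing moves, so let $d\geq1$. Define
$$H(u)=\max_{x\in\Delta_1}\{\langle u,x-x^*\rangle-h_1(x)\},\qquad K(v)=\max_{y\in\Delta_2}\{\langle v,y-y^*\rangle-h_2(y)\}.$$
These functions are convex, and their gradients $x-x^*$ and $y-y^*$ are Lipschitz by strong convexity. They tend to infinity at infinity in $V_1$ and $V_2$, because the equilibrium is fully mixed. The dynamics now reads
\begin{equation}\label{uv}
\dot u=B\nabla K(v),\qquad\dot v=-B^\top\nabla H(u).
\end{equation}
Take a singular value decomposition $B=\sum_{j=1}^d\sigma_je_jf_j^\top$ and write
$$u=u'+\sum_j\sqrt{\sigma_j}\,\mathbf p_je_j,\qquad v=v'-\sum_j\sqrt{\sigma_j}\,\mathbf q_jf_j,\qquad B^\top u'=0,\quad Bv'=0.$$
Then $u'$ and $v'$ are constant in time, while $\mathbf p,\mathbf q\in\R^d$ satisfy
\begin{equation}\label{ham}
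\dot{\mathbf q}=\nabla_{\mathbf p}H,\qquad\dot{\mathbf p}=-\nabla_{\mathbf q}K.
\end{equation}
The flow $S_t$ of \eqref{ham} preserves the energy $\E=H+K$. It also preserves volume, since its vector field is Lipschitz and divergence free.

\begin{theorem}\label{upper}
For any regularizers and almost all initial scores, both the scores $(u(t),v(t))$ and the strategies $(x(t),y(t))$ have return time
$$\tau(\e)=O\big(\e^{-(2d-2)}\log^2(1/\e)\big),\qquad\e\to0.$$
\end{theorem}
\begin{proof}
The strategies are Lipschitz functions of the scores. By Fubini's theorem it is thus enough to fix $u',v'$ and consider \eqref{ham}. Normalize $\min\E=0$. The minimizers are rest points, so it suffices to treat a compact shell $X=\{E_1\leq\E\leq E_2\}$ with $E_1>0$.

We use two consequences of convexity. First, the set $\{\E\leq E+\delta\}$ is contained in the dilate of $\{\E\leq E\}$ by the factor $1+\delta/E$ about a minimizer. Hence the points of $X$ whose energy lies in a given interval of length $\delta$ have volume at most $C\delta$. Second, $|\nabla\E|\geq c$ on $X$. The velocity of a trajectory is Lipschitz in time, so on each time interval of a small fixed length its component in some direction is at least $c/2$. Hence, during any unit time interval, a trajectory in $X$ spends time at most $C\e$ in a given set of diameter $\e$.

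Let $N=\{z\in X:\tau(\e)>T\}$ and let $Q$ be a cube of diameter $\e$. For any $z$, two times $t\in[0,T]$ with $S_{-t}z\in N\cap Q$ differ by less than $1$, since otherwise a point of $N$ would return by time $T$. So the set of such times has measure at most $C\e$. It is empty unless $\E(z)\in\E(X\cap Q)$, and such points $z$ have volume at most $C\e$. Therefore
$$T\,\mathrm{vol}(N\cap Q)=\int\!\!\int_0^T\mathbf 1\{S_{-t}z\in N\cap Q\}\,dt\,dz\leq C\e^2.$$
Covering $X$ by $C\e^{-2d}$ cubes, we get $\mathrm{vol}(N)\leq C\e^{-(2d-2)}/T$. For $\e=2^{-k}$ and $T=k^2\e^{-(2d-2)}$ these bounds are summable. The Borel--Cantelli lemma and the monotonicity of $\tau$ finish the proof.
\end{proof}

\noindent\textbf{Regularizer selection and the lower bound.}
We first construct a recursion that returns as slowly as its dimension allows, and then realize it by FTRL. The recursion is built from cyclic permutations of small cells, a familiar tool for measure preserving maps (see \cite{La}). Here the permutations have to be produced by monotone Lipschitz functions of one variable, at all scales simultaneously.

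\begin{lemma}\label{rec}
Let $m\geq1$ and $\rho>0$. There are Lipschitz functions $\varphi_1,\dots,\varphi_m:\R\to\R$, with $\varphi_j(0)=0$ and $1/4\leq\varphi_j'\leq6$ almost everywhere, and a set $Y\subset\R^{2m}$ of positive measure with the following property. Let $\varphi(q)=(\varphi_1(q_1),\dots,\varphi_m(q_m))$. If $(q^0,q^1)\in Y$ and
\begin{equation}\label{recursion}
q^{t+1}=2q^t-q^{t-1}-\varphi(q^t),\qquad t\geq1,
\end{equation}
then $|q^t|\leq\rho$ for all $t$, and the sequence $(q^t,q^{t+1})$ has return time at least $\e^{-2m+o(1)}$.
\end{lemma}
\begin{proof}
In the plane we use the maximum norm. For Lipschitz functions $f,g:\R\to\R$ define the area preserving map
$$T_{f,g}(a,b)=(a',\,b+g(a')),\qquad a'=a+f(b).$$

\textit{A long cycle.} For an integer $M\geq16$ let $R=2M-2$, and consider the grid with columns $0,\dots,M+2$ and rows $0,\dots,R+1$. Put $F(j)=(-1)^j$ for $1\leq j\leq R$, $F(0)=-1$ and $F(R+1)=1$. Put $G(0)=G(M)=1$, $G(M+1)=G(M+2)=-1$ and $G(i)=0$ otherwise. The orbit of $(0,R)$ under $T_{F,G}$ begins with
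\begin{gather*}
(0,R),(1,R),\dots,(M-1,R),(M,R+1),\\
(M+1,R),(M+2,R-1),(M+1,R-2),\dots,(M+2,1),(M+1,0).
\end{gather*}
It continues with $(M,1),\dots,(1,1)$, then with $(0,2),\dots,(M-1,2)$, and so on through the rows $3,\dots,R-1$ in alternating directions, after which it is back at $(0,R)$. Its period is
$$R(M+1)+2=2M^2.$$
Exactly $M+1$ steps start in row $R$ and exactly $M-1$ steps end in column $0$. All steps of the first kind come before all steps of the second kind.

\textit{Nesting.} Call $(f,g,Z)$ a system if $f,g:\R\to[-1,1]$ are Lipschitz, $Z\subset[0,1]^2$ is compact and $T_{f,g}Z\subset Z$. Take a system with Lipschitz constant $L$, an integer $M\ge16$ and $\delta\in(0,4/5]$. For all rows $j$, columns $i$ and $s\in[0,1]$ put
$$\tilde f(j+(1-\delta)s)=F(j)+\mathbf 1_{j=R}\frac{(1-\delta)f(s)}{M+1},\qquad
\tilde g(i+(1-\delta)s)=G(i)+\mathbf 1_{i=0}\frac{(1-\delta)g(s)}{M-1}.$$
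Extend these functions linearly across the gaps and by constants at both ends. Their Lipschitz constants are at most
\begin{equation}\label{lip}
\max\{2.2/\delta,\ L/15\}.
\end{equation}
Write $T=T_{f,g}$ and $\tilde T=T_{\tilde f,\tilde g}$, and let $w_0=(0,R),w_1,\dots,w_{2M^2-1}$ be the cycle above. For $z=(a,b)\in Z$ the $\tilde T$-orbit of $w_0+(1-\delta)z$ passes through the squares $w_i+(1-\delta)[0,1]^2$. Indeed, its position within the current square moves from $z$ to $(a',b)$ in $M+1$ equal steps and then to $Tz$ in $M-1$ equal steps, so it stays in $[0,1]^2$. Thus
\begin{equation}\label{nest}
\tilde T^{\,i+2M^2t}\big(w_0+(1-\delta)z\big)=w_i+(1-\delta)\,T_{\lambda_if,\mu_ig}(T^tz),\qquad0\leq i<2M^2,\quad t\geq0,
\end{equation}
with $\lambda_i,\mu_i\in[0,1]$ depending only on $i$. The inverse of $T_{\lambda_if,\mu_ig}$ is $(1+L)^2$-Lipschitz.

Let $\tilde Z$ be the set of points \eqref{nest} with $z\in Z$ and $t=0$. Rescaling the rectangle $[0,M+3]\times[0,2M]$ to the unit square turns $(\tilde f,\tilde g,\tilde Z)$ into a new system. Its Lipschitz constant is at most twice \eqref{lip}, and the area of its set is $(1-\delta)^2\frac{M}{M+3}\,\mathrm{area}(Z)$.

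\textit{Iteration.} Fix $j\leq m$ and let $\pi_j$ be the $j$th prime. Let $M_k=M_{k,j}$ be the power of $\pi_j$ in $[2^{k+3},\pi_j2^{k+3})$, and let $\delta_k=4/(5k^2)$. Starting from $(0,0,[0,1]^2)$, apply the nesting with parameters $(M_k,\delta_k)$ for $k=N,N-1,\dots,1$. Since $\delta_k\leq4\delta_{k+1}$, induction shows that \eqref{lip} equals $2.2/\delta_k$ at stage $k$. The areas are bounded below by $\prod_{k\ge1}(1-\delta_k)^2M_k/(M_k+3)>0$.

Let $z$ belong to the set of the system obtained at stage $k$, let $T$ be the map of that system, and let $k\leq l\leq N$. We claim that, with an absolute constant $c\in(0,1)$,
\begin{equation}\label{sep}
|T^tz-z|\geq\prod_{i=k}^l\frac{c}{i^4M_i}\qquad\text{unless }\ \prod_{i=k}^l2M_i^2\ \text{ divides }t.
\end{equation}
If $2M_k^2$ does not divide $t$, the two points lie in different squares, and their distance after rescaling is at least $\delta_k/(2M_k)$. If it does, then by \eqref{nest} their distance is at least
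$$\frac{1-\delta_k}{2M_k(1+4.4/\delta_{k+1})^2}\geq\frac{c}{k^4M_k}$$
times the corresponding distance at stage $k+1$ and time $t/(2M_k^2)$. So \eqref{sep} follows by downward induction on $k$.

At the last stage $k=1$ we omit the rescaling. This only increases distances, and it leaves functions that are bounded by $2$ and are $11/4$-Lipschitz. Along a subsequence of values of $N$ they converge uniformly to some $f_j,g_j$. Let $Z_j$ be the set of points that belong to infinitely many of the corresponding sets. These sets lie in one rectangle and their areas are bounded below, so $Z_j$ has positive area. Passing to the limit for each fixed $t$, we see that the orbit of any $z\in Z_j$ under $T_j=T_{f_j,g_j}$ stays in the rectangle and satisfies \eqref{sep} with $k=1$ and every $l$.

Let $\e_l$ be the minimum over $j$ of these lower bounds, so that $\e_l=2^{-l^2/2+O(l\log l)}$. Suppose that $\e_{l+1}\leq\e<\e_l$, $t\geq1$ and $|T_j^tz_j-z_j|\leq\e$ for all $j$, where $z_j\in Z_j$. Then $t$ is divisible by the $m$ pairwise coprime numbers $\prod_{i\leq l}M_{i,j}^2$. Hence
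\begin{equation}\label{crt}
t\geq2^{ml^2}=\e^{-2m+o(1)}.
\end{equation}

\textit{The recursion.} For each $j$, translate the rectangle, together with $f_j,g_j$ and $Z_j$, to $I\times J$, where the intervals $I,J\subset(0,\infty)$ are far from each other and from $0$. There is then an $11/4$-Lipschitz function $\Gamma$ equal to $f_j$ on $J$, to $-g_j$ on $I$ and to $0$ on $(-\infty,0]$. Put $\varphi_j(s)=3s+\Gamma(s)$. The $j$th coordinate of \eqref{recursion} becomes $s^{t+1}=-s^t-s^{t-1}-\Gamma(s^t)$. If $(a,b)\in Z_j$ and $T_j(a,b)=(a',b')$, it produces the sequence
$$a,\quad b,\quad-a'-b,\quad a',\quad b',\quad\dots$$
Three steps thus perform one step of $T_j$. At times not divisible by $3$ the sequence stays at a positive distance from $I$. By \eqref{crt}, the set $Y=Z_1\times\dots\times Z_m$ has the required return times. Its orbits are uniformly bounded, and a dilation, which does not change the slopes of the $\varphi_j$, gives $|q^t|\leq\rho$.
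\end{proof}

We can now prove the main result.

\begin{theorem}\label{lower}
For every zero-sum game with a fully mixed equilibrium and $d\geq1$ there are regularizers $h_1,h_2$ and a set of initial scores of positive measure for which the strategies $(x(t),y(t))$ have return exponent $2d-2$.
\end{theorem}
\begin{proof}
By Theorem \ref{upper} we only need the lower bound, and we may assume that $m=d-1\geq1$. We first construct functions $H$ and $K$ for \eqref{ham} and then recover the regularizers from them. Write $\mathbf p=(\xi,p)$ and $\mathbf q=(\eta,q)$, where $p,q\in\R^m$ and the pair $(\xi,\eta)\in\R^2$ is the clock. Let
$$H=H_0(\xi)+a(\xi)\frac{|p|^2}{2},\qquad K=K_0(\eta)+\chi(\eta)\Phi(q)+b(\eta)\frac{|q|^2}{2},$$
with the following ingredients.

\begin{itemize}
\item $H_0$ is even, and its inverse $W$ on $[0,\infty)$ is the concave $C^1$ function with $W(e)=\sqrt{2e}$ on $[0,2]$, $W'=1/2$ on $[2,80]$, $W''=-1/60$ on $(80,95)$ and $W'=1/4$ on $[95,\infty)$. In particular, $H_0(\xi)=\xi^2/2$ for $|\xi|\leq2$.
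\item $K_0$ is convex with Lipschitz derivative. It equals $\eta^2/2$ on $[-3,10]$, has slope $10$ on $[10,\infty)$, and has slope $-s$ wherever $\eta<0$ and $K_0\geq10$. The number $s\geq3$ is chosen below.
\item $\chi\geq0$ is smooth and supported in $[-1,1]$, with $\int\chi=2$.
\item $b(\eta)=\frac32\chi(\eta-5)+b_0(\eta)$, where $b_0\geq0$ is smooth, vanishes for $\eta\leq8$ and equals $1$ for $\eta\geq9$.
\item $a=\gamma a_0$, where $a_0\geq0$ is smooth, even, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. The number $\gamma>0$ is chosen below.
\item $\Phi$, also chosen below, has a locally Lipschitz gradient and is convex near $0$, with $\Phi(0)=0$ and $\nabla\Phi(0)=0$.
\end{itemize}

\textit{The choice of $\gamma$.} Consider the scalar linear system
\begin{equation}\label{window}
\dot q=\gamma a_0(1-10t)\,p,\qquad\dot p=-q,\qquad0\leq t\leq1/5,
\end{equation}
and its solution with $(p,q)(0)=(1,0)$. The polar angle of this solution is nondecreasing in $t$. Its final value is continuous in $\gamma$ and equals $0$ for $\gamma=0$. It tends to infinity with $\gamma$, since the solution oscillates with frequency $\sqrt\gamma$ while $a_0=1$. Choose $\gamma$ for which the final angle is $2\pi$, so that the solution ends at $(\mu,0)$ with $\mu>0$. As $a_0$ is even, $(p(1/5-t),-q(1/5-t))$ is also a solution. It goes from $(\mu,0)$ to $(1,0)$, which forces $\mu=1$. The flow preserves area, so the time-$1/5$ map of \eqref{window} is
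\begin{equation}\label{shear}
(p,q)\mapsto(p+c_*q,\ q)
\end{equation}
for some $c_*\in\R$.

\textit{One revolution of the clock.} Start on the section $\Sigma=\{\eta=-2,\ \xi>0\}$ with energy $E\in(99,101)$ and with small $p,q$. The description below shows that $|p|+|q|$ grows by at most a constant factor during a revolution. We may therefore assume that $H-H_0$ and $K-K_0$ stay in $[0,1]$.

While $|\xi|>1$, the vector $q$ is constant, $\dot\eta$ has the sign of $\xi$, and $dt=W'(E-K)|d\eta|$. While $|\xi|\leq1$ we have $K_0\geq96$, so $\eta$ lies in one of the two regions where $K_0$ is affine. The revolution therefore proceeds as follows. First $\eta$ increases beyond $10$. Then $\xi$ crosses $[-1,1]$ with velocity $-10$, which we call the \textit{right passage}. Then $\eta$ decreases, and $\xi$ crosses $[-1,1]$ with velocity $s$, which we call the \textit{left passage}. Finally $\eta$ increases to $-2$.

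During the right passage each pair $(p_j,q_j)$ obeys \eqref{window}. By \eqref{shear}, $q$ has the same value before and after it. Put $w=|q|^2/2$. Outside the two passages, $p$ changes in total by
$$-\nabla\Phi(q)\int\chi(\eta)\,dt-q\int b(\eta)\,dt.$$
For $|\eta|\leq1$ we have $E-K>95$, so $\int\chi\,dt=2\cdot\frac14\int\chi\,d\eta=1$. The integral of $b$ has three parts.

1. For $4\leq\eta\leq6$ we have $80<E-K<95$, where $W'$ is affine. This part equals
$$3\int\chi(\eta-5)\,W'\big(E-\eta^2/2-b(\eta)w\big)\,d\eta.$$
It is an affine function of $(E,w)$, and the coefficient of $E$ is $-3\cdot2/60=-1/10$.

2. For $8\leq\eta\leq10$ we have $2<E-K<80$, where $W'=1/2$. This part is constant.

3. For $\eta\geq10$ we have $b=1$ and $\dot\xi=-10$, and at $\eta=10$ we have $|\xi|=W(E-50-w)$. This part equals $(W(E-50-w)-1)/5$. It is an affine function of $(E,w)$, and the coefficient of $E$ is $1/10$.

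The dependence on the energy cancels. Including \eqref{shear}, the total change of $p$ is
$$-\nabla\Phi(q)-(c_0+c_1|q|^2)q,$$
where $c_0,c_1\in\R$ do not depend on $E$, $s$ or $\Phi$. During the left passage $p$ is constant and $q$ increases by $p/\kappa$, where $\kappa=s/\int a$. Take $\varphi$ and $Y$ from Lemma \ref{rec} and set
$$\Phi(q)=\kappa\sum_{j=1}^m\int_0^{q_j}\varphi_j-\frac{c_0}{2}|q|^2-\frac{c_1}{4}|q|^4.$$
Fix $s$ so large that $I\preceq\nabla^2\Phi\preceq CI$ almost everywhere in the unit ball. Only the bounds on $\varphi_j'$ are used here, so $s$ and $C$ do not depend on $\rho$. On every energy level $E\in(99,101)$ the return map of $\Sigma$ is now
$$p^{t+1}=p^t-\kappa\varphi(q^t),\qquad q^{t+1}=q^t+p^{t+1}/\kappa.$$
In the coordinates $(q^{t-1},q^t)=(q^t-p^t/\kappa,\,q^t)$ this is exactly \eqref{recursion}. Call a trajectory \textit{slow} if it starts on $\Sigma$ with $E\in(99,101)$ and $(q-p/\kappa,q)\in Y$. For small $\rho$, slow trajectories satisfy $|p|+|q|\leq C\rho$ and $|\xi|+|\eta|\leq C$ at all positive times.

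\textit{Convexity.} A nonnegative function $\chi$ on $\R$ with bounded second derivative satisfies $(\chi')^2\leq2\|\chi''\|_\infty\chi$. For $|\eta|\leq1$ and small $|q|$, the Hessian of $K$ evaluated on $(\alpha,z)\in\R\times\R^m$ is almost everywhere
$$(1+\chi''\Phi)\alpha^2+2\chi'\alpha\langle\nabla\Phi,z\rangle+\chi\langle\nabla^2\Phi\,z,z\rangle\geq\frac{\alpha^2}{2}-C|q|\sqrt\chi\,|\alpha||z|+\chi|z|^2\geq0.$$
The same calculation applies to $b$ on $[4,9]$ and to $a$ on $[-1,1]$. Elsewhere the variables separate. So $H$ and $K$ are convex on the cylinder $\R\times\{|\cdot|\leq\rho_0\}$, where $\rho_0$ does not depend on $\rho$.

Fix $\rho$ small enough. There is then a Euclidean norm $\|\cdot\|$ on $\R^d$ whose ball of radius $2$ lies in this cylinder and whose open unit ball contains $\mathbf p(t)$ and $\mathbf q(t)$ for all slow trajectories. Let $\zeta$ be a smooth compactly supported function equal to $1$ on the ball of radius $2$. The function $(\|\cdot\|-1)_+^2$ is convex, and its Hessian is uniformly positive definite outside that ball. Hence for large $C$ the function $\zeta H+C(\|\mathbf p\|-1)_+^2$ is convex on $\R^d$, has a Lipschitz gradient and grows quadratically. Add $|u'|^2/2$ to it and call the resulting function on $V_1$ by $\tilde H$. Define $\tilde K$ on $V_2$ in the same way. These changes do not affect the slow trajectories.

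\textit{The regularizers.} For small $\nu>0$ put
$$h_1(x)=\max_{u\in V_1}\{\langle u,x-x^*\rangle-\nu\tilde H(u)\},\qquad h_2(y)=\max_{v\in V_2}\{\langle v,y-y^*\rangle-\nu\tilde K(v)\}.$$
By quadratic growth these functions are finite on the affine hulls of the simplices, and hence continuous. They are strongly convex, being conjugates of convex functions with Lipschitz gradients. By Fenchel duality the strategies that they select are
\begin{equation}\label{choice}
x=x^*+\nu\nabla\tilde H(u),\qquad y=y^*+\nu\nabla\tilde K(v),
\end{equation}
whenever these points belong to the simplices. Since the equilibrium is fully mixed, for small $\nu$ this holds along all slow trajectories with $|u'|,|v'|\leq1$. With time slowed down by the factor $\nu$, they are thus trajectories of FTRL.

\textit{The return time.} As initial conditions take the points of slow trajectories that lie in a right passage and have $|\xi|<1/4$, together with any $|u'|,|v'|\leq1$. This set has positive measure. Indeed, the starting points have positive measure in $\Sigma$, the flow is transversal to $\Sigma$ and preserves volume, and each slow trajectory spends an interval of time in the set.

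At such a point $\nabla H=(\xi,\gamma p)$ and $\nabla K=(10,q)$. Suppose that at a time $t\geq1$ the strategies are within a small $\e$ of their initial values. By \eqref{choice}, both gradients are then within $C\e$ of their initial values. The derivative $\partial_\xi H$ is nondecreasing in $\xi$ and equals $\xi$ on $[-1/2,1/2]$, so $|\xi(t)|<1/2$. Then $\partial_\eta K$ is either $10$ or $-s$, and only the first value is possible. So the trajectory is again in a right passage, and $\xi,p,q$ are within $C\e$ of their initial values. By conservation of energy, so is $\eta$.

Within a single passage $\xi$ has constant nonzero velocity, and $t\geq1$. For small $\e$ the two passages are therefore separated by $k\geq1$ revolutions, and $t\geq ck$. Follow both points back to their last crossings of $\Sigma$. The vector field is Lipschitz and transversal to $\Sigma$, so the crossing points are $C\e$-close. The return map has a Lipschitz inverse, so the corresponding orbit of \eqref{recursion}, which starts in $Y$, makes a $C\e$-return after $k$ steps. Lemma \ref{rec} gives $k\geq\e^{-2m+o(1)}$, and $2m=2d-2$.
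\end{proof}

\noindent\textbf{Application to replicator dynamics.}
Suppose now that the regularizers are fixed in advance and are real analytic in the relative interior of the simplex. This covers the entropy $\sum_ix_i\log x_i$, which gives replicator dynamics, the function $|x|^2/2$, which gives gradient descent--ascent, and the Tsallis entropies. Fully mixed strategies then determine the scores, so we can speak of initial strategies.

\begin{theorem}\label{analytic}
Let $n\geq3$ and fix two such regularizers. For almost every matrix $A\in\R^{n\times n}$ that has a fully mixed equilibrium, the initial strategies for which $(x(t),y(t))$ has return exponent $n-2$ form a set of Lebesgue density one at the equilibrium.
\end{theorem}
\begin{proof}
If $\lambda$ is the value of the game, then $x^\top Ay=\lambda+(x-x^*)^\top B(y-y^*)$ on $\Delta_1\times\Delta_2$. So $A$ is a polynomial function of the $n^2$ real parameters $(\lambda,x^*,y^*,B)$, and this function maps null sets to null sets. The return time is a Borel function of the parameters and the initial point. By Fubini's theorem it is enough to fix $x^*,y^*$ and prove the statement for almost every linear map $B:V_2\to V_1$.

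Strong convexity makes the Hessians of the regularizers positive definite on $V_1$ and $V_2$. Near their minimizers $u^*,v^*$, the functions $H,K$ are therefore analytic with positive definite Hessians, and the map from scores to strategies is a diffeomorphism. Trajectories that start close enough remain in this neighborhood by conservation of energy. Put $Q_1=(\nabla^2H(u^*))^{1/2}$ and $Q_2=(\nabla^2K(v^*))^{1/2}$. In orthonormal bases of $V_1$ and $V_2$ write $Q_1BQ_2=O_1\,\mathrm{diag}(\sigma)\,O_2^\top$ with $O_1,O_2$ orthogonal. In the coordinates
$$p=O_1^\top Q_1(u-u^*),\qquad q=-O_2^\top Q_2(v-v^*)$$
the system \eqref{uv} takes the form \eqref{sigma} with $d=n-1$. After subtraction of constants, $H$ and $K$ satisfy the assumptions of Corollary \ref{cor}, and they do not depend on $\sigma$. So for all $O_1,O_2$ the statement holds for almost every $\sigma$. By the integration formula for the singular value decomposition, it holds for almost every $B$.
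\end{proof}

For gradient descent--ascent the game can be made explicit. Let $A$ have zero row and column sums and nonzero singular values $2^{j/(n-1)}$, $j=0,\dots,n-2$. Near the uniform equilibrium, \eqref{uv} consists of $n-1$ planar rotations with these angular velocities. By Lemma \ref{linear}, every nearby trajectory with a nonzero component in each plane has return time of exact order $\e^{-(n-2)}$.

Thus, for almost every $n\times n$ game with a fully mixed equilibrium, the smallest exponent that bounds the return time of almost all trajectories for all regularizers is exactly $2n-4$. For replicator dynamics alone, Theorems \ref{upper} and \ref{analytic} place this exponent between $n-2$ and $2n-4$. We do not know whether it exceeds $n-2$.

\end{document}
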